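# Incentive-compatible Bandits without Weighting: Two Arms Are Harder than Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmert and Marinov (2024) showed that incentive-compatible adversarial bandits can be solved at a nearly optimal rate without importance-weighted estimators. Their algorithm still lets the effect of a loss depend on when it was observed. We ask whether this weighting can be removed too, so that the learner sees only the number of plays and the total observed loss of each arm.

For any number $K$ of arms, every closed-form rule of this kind has linear regret. For $K=2$, every incentive-compatible rule has linear regret, however complicated, and if observations may carry weights in $[1,W]$ the optimal regret is $\Theta(\sqrt T+T/W)$. Two examples show where these obstructions end. For $K\ge3$, an incentive-compatible function of the unweighted counts has regret $\tilde O(K^{1/3}T^{2/3})$. For $K=2$, sublinear regret is possible once incentive compatibility is dropped.

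## 1 Introduction

Most online learning algorithms treat their observations symmetrically. Hedge depends only on the cumulative losses. UCB and Thompson sampling depend only on how often each arm was played and how much loss it produced. Adversarial bandit algorithms are the exception, since they typically divide each loss by the probability of observing it.

Zimmert and Marinov (2024) removed this division. Their algorithm LB-Prod applies a multiplicative update to the raw observed loss, is incentive-compatible, and has regret $O(\sqrt{KT\log T})$. Its normalization term depends on the current distribution, however, so the same observations in another order give a different distribution. The natural next step would be an algorithm in which all observations of an arm count equally. We call such algorithms *count-based*, and we determine when they can have sublinear regret.

1. For every $K$, each count-based rule given by a fixed formula has regret $\Omega(T)$. For fixed $K$ and $\alpha>0$, regret $T^{1-\alpha}$ requires $\Omega(\log T)$ arithmetic operations per round. LB-Prod uses $O(K)$.
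2. For $K=2$, every incentive-compatible count-based algorithm has regret $\Omega(T)$. With weights in $[1,W]$, the optimal regret is $\Theta(\sqrt T+T/W)$.
3. For $K\ge3$, we construct an incentive-compatible count-based algorithm with regret $\tilde O(K^{1/3}T^{2/3})$. For fixed $K$ it uses $O(\log T)$ operations per round, which matches the first result.
4. For $K=2$, we construct a count-based algorithm with regret $o(T)$. Incentive compatibility therefore makes the count-based problem strictly harder, in contrast to what Zimmert and Marinov prove for general algorithms.

## 2 Problem setting and related work

### 2.1 Adversarial bandits

An oblivious adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$ the learner draws $A_t\sim\pi_t$ and observes $\ell_{t,A_t}$. The learner knows $T$ and may use a random seed $\omega$, drawn before play and hidden from the adversary. Its worst-case regret is

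$$
\mathrm{Reg}=\sup_{\ell}\max_{i\in[K]}\mathbb E\Big[\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,i})\Big].
$$

The same quantity bounds the regret on every prefix, because a loss sequence can be continued with zeros. By averaging, it also applies to random losses drawn independently of the learner. The first round alone gives $\mathrm{Reg}\ge1/2$.

### 2.2 Count-based algorithms

Let $N_{t,i}$ be the number of plays of arm $i$ before round $t$, and let $S_{t,i}$ be the total loss observed in these plays. Following Agrawal and Goyal (2012), a fractional loss $\ell$ is recorded as a Bernoulli($\ell$) bit. A *state* of round $t$ is a pair of integer vectors $0\le S\le N$ with $\|N\|_1=t-1$. An algorithm is **count-based** if

$$
\pi_t=\Phi_\omega(N_t,S_t)
$$

for some map $\Phi_\omega$. The map may depend on $T$, and it can read $t$ from $N_t$.

Our lower bounds use only binary losses. They therefore cover every algorithm that is a symmetric function of its past (arm, loss) pairs. For upper bounds it also suffices to treat binary losses, since the whole loss table can be rounded in advance.

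The closest earlier result that we know is due to Schneider and Vodrahalli (2024). They show that, under full information, a stationary symmetric function of a bounded window of past losses has linear regret. With full recall that obstruction disappears, whereas ours comes from bandit feedback.

Particular algorithms built on empirical means are known to fail in changing environments (Zimmert and Seldin, 2021; Mendelson and Tadmor, 2025). Our examples show that these failures do not extend to all count-based algorithms. Storing information in one's own actions is a familiar device in repeated games (Lehrer and Solan, 2009). A recent preprint (arXiv:2612.22793) obtains last-iterate convergence in games from action counts.

### 2.3 Incentive compatibility

In the model of Freeman et al. (2020), the arms are experts. The selected expert makes a report, which is scored by a proper loss, and it wants to maximize its probability of being selected in the next round. Reporting truthfully is optimal if this probability is affine in the loss with negative slope.

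For a count-based algorithm, rounding makes the dependence affine. The slope is

$$
\Phi_{\omega,i}(N,S+e_i)-\Phi_{\omega,i}(N,S),
$$

where $N$ includes the current play. We call the algorithm **incentive-compatible** if the slope is negative for every $\omega$, every $i$ and every state with $S_i<N_i$. We call it **weakly incentive-compatible** if the slope is never positive. The weak condition is necessary for truthfulness after every history: given a positive slope, a forecaster who is sure of the outcome prefers to predict its opposite.

The two conditions permit the same regret, up to an additive $1$. Given a weakly incentive-compatible $\Phi$, use

$$
(1-T^{-2})\Phi+T^{-2}\Psi,\qquad \Psi_i\propto 1/(1+S_i).\tag{1}
$$

All slopes become negative, and the two algorithms can be coupled to agree in all rounds with probability at least $1-1/T$.

Freeman et al. obtained regret $\tilde O(K^{1/3}T^{2/3})$ with importance weighting. Mortazavi et al. (2024) showed that the exponent $2/3$ is tight for that algorithm, and Zimmert and Marinov (2024) reached $O(\sqrt{KT})$. Komiyama et al. (2025) treat experts who look further ahead. None of these bandit algorithms is count-based.

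## 3 Closed-form rules have linear regret

Put $D=2K-1$. We identify a state of a given round with the point $(N_1,\dots,N_{K-1},S_1,\dots,S_K)\in\mathbb R^D$.

For $E\subseteq\mathbb R^D$ and an axis-parallel affine subspace $F$, count the connected components of $F\cap E$ together with those of $F\setminus E$. Let $b(E)$ be the supremum of this count over all such $F$, of all dimensions.

A count-based algorithm has **complexity at most $b$** if, for every seed and round $t$, some set $E$ with $b(E)\le b$ contains exactly those states of round $t$ at which $\pi_{t,1}>1/2$. At points that are not states, $E$ is unconstrained.

**Theorem 1.** *Let $K\ge2$ and $C_K=2100K^2\,8^{2K-1}$. Every count-based algorithm of complexity at most $b\in\mathbb N$ satisfies*

$$
\mathrm{Reg}\ge \frac{T}{(C_K\,b)^{K+1}}.
$$

The theorem assumes no continuity, monotonicity or incentive compatibility.

**Corollary 1.** *Fix $K\ge2$.*

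*(a) Suppose $\pi_t$ is given by one fixed formula in $(N_t,S_t)$ and finitely many real parameters, built from arithmetic, roots, $\exp$, $\log$ and case distinctions. The parameters may depend arbitrarily on $t$, $T$ and $\omega$. Then $\mathrm{Reg}=\Omega(T)$.*

*(b) Suppose that, for each $t$ and $\omega$, the condition $\pi_{t,1}>1/2$ is decided by a computation tree of depth $n$ that uses real constants, arithmetic, square roots and comparisons. Then $\mathrm{Reg}\ge T\,2^{-O(K(n+K))}$.*

*Proof.* Let $E$ be the set of real inputs at which the formula or tree is defined and gives $\pi_{t,1}>1/2$.

(a) The real field with exponentiation is o-minimal (Wilkie, 1996). In an o-minimal structure, the members of a definable family have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3). Hence $b(E)$ is bounded in terms of the formula alone.

(b) A subset of $\mathbb R^D$ decided by a tree of depth $O(n)$ has $2^{O(n+D)}$ components (Ben-Or, 1983). This applies to $E$, to its complement, and to their sections. ∎

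Part (a) covers UCB, softmax and $\varepsilon$-greedy rules on empirical means, and Gaussian Thompson sampling, whose Gaussian draws serve as parameters. It also covers the Prod weights $(1-\eta)^{S_{t,i}}$ followed by any closed-form normalization.

### 3.1 Analysis of closed-form rules

Low regret lets the adversary steer the learner close to any target state and then make it play either of two arms. The two decision regions must therefore be finely interleaved.

**Lemma 1.** *Let $m\in\mathbb N$, $\delta=1/(700K^2m)$ and $\sigma=T/(8K)$. Divide the cube $[2\sigma,3\sigma]^{K-1}\times[0,\sigma]^K$ into $m^D$ closed cubic cells. Suppose a count-based algorithm has $\mathrm{Reg}\le\delta^{K+1}T$. Then, for some seed and some round $t$, at least half of the cells contain both a state with $\pi_{t,1}>1/2$ and a state with $\pi_{t,2}>1/2$.*

*Proof.* From $\mathrm{Reg}\ge1/2$ we get $\delta^2T\ge1$, so $1\le\sqrt T\le\delta T$. The half-width of a cell is $\sigma/(2m)>41K\delta T$.

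Fix a cell and an arm $a\in\{1,2\}$. Let $n_1,\dots,n_{K-1}$ be the first $K-1$ coordinates of the center of the cell, rounded up. Let $s_1,\dots,s_K$ be its remaining coordinates, and put $n_K=\lceil T/2\rceil-\sum_{i<K}n_i$. Every $n_i$ is at least $2\sigma$, so $s_i/n_i\le1/2$.

Set $\Delta_i=\delta^{K+1-i}$ for $0\le i\le K+1$. The losses are independent Bernoulli variables, arranged in $K+1$ phases.

- Phase $i\le K$ lasts $n_i$ rounds and favors arm $i$. That arm has mean $s_i/n_i$, and all others have mean $s_i/n_i+\Delta_i$.
- Phase $K+1$ lasts $\lceil32\delta T\rceil$ rounds and favors arm $a$. That arm has loss $0$, and all others have loss $\Delta_{K+1}=1$.

Let $X_i$ count the rounds of phase $i$ in which its favored arm is not played. Before phase $i$, any two means differ by at most $\Delta_{i-1}$. The regret against the favored arm at the end of the phase therefore gives

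$$
\Delta_i\,\mathbb E[X_i]\le \mathrm{Reg}+\Delta_{i-1}T\le2\Delta_{i-1}T,
\qquad\text{so}\qquad \mathbb E[X_i]\le2\delta T .
$$

Let $Y_i$ be the total loss of arm $i$ in phase $i$, whether observed or not. It is binomial with mean $s_i$, so $\mathbb E|Y_i-s_i|\le\sqrt T\le\delta T$. Hence

$$
Z=\sum_{i\le K}\big(X_i+|Y_i-s_i|\big)
$$

is at most $24K\delta T$ with probability at least $7/8$. Throughout the last phase, each coordinate of the state is within $Z+\lceil32\delta T\rceil+1$ of the center. On the above event this distance is at most $41K\delta T$, so the state lies in the cell.

Now draw $t$ uniformly from the last phase. Then $\mathbb E[1-\pi_{t,a}]\le1/16$, so $\pi_{t,a}>1/2$ with probability at least $7/8$. Thus, with probability at least $3/4$ over $(\omega,t)$, the cell contains a state of round $t$ with $\pi_{t,a}>1/2$.

The law of $(\omega,t)$ depends neither on $a$ nor on the cell. Each cell therefore contains states of both kinds with probability at least $1/2$. Averaging over the cells proves the lemma. ∎

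*Proof of Theorem 1.* Take $m=3\cdot8^Db$, so that $\delta=1/(C_Kb)$. If the claimed bound fails, Lemma 1 gives a set $E$ with $b(E)\le b$ such that at least $m^D/2$ cells meet both $E$ and its complement. By Lemma 3 in the appendix, at most $8^Db\,m^{D-1}=m^D/3$ cells do so. ∎

## 4 The range of weights needed for two arms

The next theorem holds for every two-armed algorithm, count-based or not. For a history $h$ of (arm, loss) pairs, let $N(h)$ and $S(h)$ be its counts and loss totals. Let $\pi_1(h)$ be the probability of playing arm 1 next.

**Theorem 2.** *Let $K=2$, $T\ge192$ and $n=2\lfloor T/6\rfloor$. Suppose an algorithm has $\mathrm{Reg}=R<n/1056$. Then there are a seed and two binary histories $h,h'$ with $N(h)=N(h')$ such that*

$$
S_1(h),\,S_2(h')\ge n/8,\qquad S_1(h'),\,S_2(h)\le528R,\qquad \pi_1(h)>\pi_1(h').
$$

For LB-Prod, this means that arm 1 can have $\Omega(\sqrt{T/\log T})$ times more loss in $h$ than in $h'$, and its rival that many times less, and yet arm 1 is more likely to be played after $h$.

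*Proof.* Put $\Delta=32R/n$. Run A uses the following losses.

| Rounds | Arm 1 | Arm 2 |
|---|---|---|
| $1,\dots,n$ | Bernoulli($\Delta$) | $0$ |
| $n+1,\dots,3n$ | Bernoulli($1/2$) | $1$ |

Let $U$ count the plays of arm 1 in the first phase, and let $V$ count the plays of arm 2 in the second. The regret against arm 2 at time $n$ gives $\Delta\mathbb E[U]\le R$. The regret against arm 1 at time $3n$ gives $\mathbb E[V]/2\le R+\Delta n=33R$.

The losses seen at successive plays of arm 1 in the second phase are an initial segment of a sequence of independent fair bits. By the Markov and Chebyshev inequalities, each of the following fails with probability at most $1/8$:

- $U\le n/4$;
- $V\le528R$;
- the first $n/2$ of those bits sum to at least $n/8$.

Run B is the same with the arms exchanged. Give both runs the same seed and the same uniform variables $\xi_t$, and let arm 1 be played exactly when $\xi_t\le\pi_{t,1}$. With probability at least $1/4$, the three properties hold in A and their mirror images hold in B. Fix such an outcome.

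Consider the number of plays of arm 1 in A minus the number in B. It changes by at most one per round. It is negative after round $n$, and after round $3n$ it is at least

$$
(2n-528R)-(n+528R)>0.
$$

So it moves from $0$ to $1$ in some round of the second phase. Let $h$ and $h'$ be the histories of A and B before that round. Their counts agree. Since A plays arm 1 and B does not, $\pi_1(h)>\pi_1(h')$.

Finally, $N_1(h)=N_1(h')\ge3n/4$, so A has played arm 1 at least $n/2$ times in the second phase. Hence $S_1(h)\ge n/8$. Also $S_2(h)\le V\le528R$. The bounds for $h'$ are symmetric. ∎

**Corollary 2.** *Let $K=2$ and $W\ge1$. Consider algorithms $\pi_t=\Phi_\omega(N_t,\hat L_t)$, where $\hat L_{t,i}$ is a weighted sum of the recorded losses of arm $i$ and each $\pi_{t,i}$ is non-increasing in $\hat L_{t,i}$. The weights lie in $[1,W]$ and may depend arbitrarily on the history. The optimal regret in this class is $\Theta(\sqrt T+T/W)$.*

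*In particular, every weakly incentive-compatible count-based algorithm for two arms has regret $\Omega(T)$.*

*Proof.* If $R<n/(4224W)$, Theorem 2 gives $\hat L_1(h)>\hat L_1(h')$ and $\hat L_2(h)<\hat L_2(h')$. Since $\pi_1=1-\pi_2$, monotonicity implies $\pi_1(h)\le\pi_1(h')$, a contradiction. For $W=1$ this uses monotonicity only between states, which is weak incentive compatibility. The bound $\Omega(\sqrt T)$ holds for all algorithms (Auer et al., 2002).

For the upper bound we may assume $W\ge4$. Run loss-based Exp3 with uniform exploration $\gamma=2/W$. Its importance weights lie in $[1,W]$, and its standard regret bound is $\gamma T+\eta^{-1}\log2+2\eta T$. Take $\eta=T^{-1/2}$. ∎

### 4.1 Intuition for the lower bound

The construction is an instance of Simpson's paradox. In each run, the arm that should be played now has the worse record, because it was played while all losses were high.

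The count vectors of the two runs trace lattice paths in the plane. One goes up and then right, and the other goes right and then up, so they must meet. In three dimensions two such paths can pass each other, and the next section uses this freedom.

## 5 Incentive-compatible learning from counts with three or more arms

**Theorem 3.** *For $T\ge K\ge3$, there is an incentive-compatible count-based algorithm with*

$$
\mathrm{Reg}=O\big(K^{1/3}(T\log T)^{2/3}\big).
$$

*For each round and seed, its distribution is computed with $O(K^2+K\log T)$ arithmetic operations and comparisons.*

### 5.1 Count-Hedge

We run Hedge over blocks and probe each arm once per block, as in the standard reduction to full information (see Blum and Mansour, 2007). The task is to arrange the plays so that the counts reveal the algorithm's memory.

Arm indices are taken modulo $K$. Put

$$
H=\lceil(T\log T/K)^{1/3}\rceil,\qquad M=KH,\qquad \eta=\frac{\log T}{H},\qquad \kappa_a=e_a+2e_{a+1}.
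$$

We first describe the algorithm as if it stored scores $L\in\mathbb Z^K$, initially zero. All random choices are independent and belong to the seed. A block has $B=3M+9K$ rounds and three parts.

**Opening** (3 rounds). Choose the leader $a=\arg\min_i(\eta L_i-G_i)$, where the $G_i$ are standard Gumbel variables. Thus $\Pr(a=i)\propto e^{-\eta L_i}$. Play $a,\,a+1,\,a+1$.

**Body** ($K$ segments of $3H+7$ rounds). Assign the arms to the segments by a random permutation. The segment of arm $i$ consists of

- $H$ *triples*, each being three consecutive plays of the leader;
- two *fillers*, each being one play of arm 1;
- one *probe* of arm $i$, which takes five rounds.

Draw $r$ uniformly from $\{0,\dots,3H-1\}$. The probe comes after $\lfloor r/3\rfloor$ triples and $r\bmod3$ fillers. The remaining fillers and then the remaining triples follow it.

**Closing** ($2K-3$ rounds). For $j=1,\dots,K$, play arm $j$ exactly $2-\kappa_{a,j}$ times.

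A probe of arm $i$ uses a fair bit $\theta$. Below, $S_i$ is the current loss total and $v$ is the number of plays of arm $i+1$ so far in the probe.

| Step | Action |
|---|---|
| 1 | Play $i+1$ if $S_i+\theta$ is even and $L_i<\min_jL_j+H$. Otherwise play $i+2$. |
| 2 | Play $i$. |
| 3 | Play $i+1$ if $v=0$ or $S_i+\theta$ is odd. Otherwise play $i+2$. |
| 4 and 5 | Play $i+1$ if $v\ne1$. Otherwise play $i+2$. |

The probe *fires* if step 1 plays $i+1$ and step 2 observes loss $1$. In that case $L_i$ increases by one at the end of the probe. The test in step 1 ensures that $\max L-\min L\le H$ at all times.

A probe that does not fire adds $e_i+e_{i+1}+3e_{i+2}$ to $N$. A probe that fires adds $e_i+4e_{i+1}$, which is the same vector plus $3(e_{i+1}-e_{i+2})$.

### 5.2 Analysis of Count-Hedge

**Lemma 2.** *Count-Hedge can be written as $\pi_t=\Phi_\omega(N_t,S_t)$, where $\Phi_{\omega,j}$ does not depend on $S_j$ for any $j$.*

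*Proof.* Define

$$
J(L)=3\sum_iL_i(e_{i+1}-e_{i+2}).
$$

Its $j$-th coordinate is $3(L_{j-1}-L_{j-2})$. Since $M>2H$, the residue of $J(L)$ modulo $3M$ determines $L$ up to a common shift. The algorithm uses $L$ only up to such a shift.

Let $\bar N_t$ be the sum of the following vectors:

- $2\cdot\mathbf 1$ for each completed block;
- $e_1$ for each filler played;
- $e_i+e_{i+1}+3e_{i+2}$ for each completed probe of an arm $i$;
- for an unfinished probe of $i$, the vector $e_i$ if step 2 has been played, and $e_{i+2}$ for each other step played.

The vector $\bar N_t$ and the position in the schedule depend only on $t$ and the seed. Put $Y=N_t-\bar N_t$. The triples of a completed body add $3Me_a$, which vanishes modulo $3M$.

*Opening and closing.* Here $Y\equiv J(L)+\rho\pmod{3M}$, where $\rho\in\{0,1,2\}^K$ counts the opening and closing plays of the current block. Reducing modulo 3 gives $\rho$, and then $L$. In the opening, $L$ and the seed give the leader. In the closing, the next arm is the first $j$ with $\rho_j<2$.

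*Body.* Let $u$ be the number of plays made in triples of the current block, which is known from the schedule. Set $v=0$ outside probes. Then

$$
Y\equiv J(L)+\kappa_a+ue_a+v(e_{i+1}-e_{i+2})\pmod{3M},
$$

and $u\equiv0\pmod3$ inside probes.

Suppose that $(a,v)$ and $(a',v')$ give the same $Y$ modulo 3. Then $\kappa_a-\kappa_{a'}$ has at most two nonzero coordinates modulo 3. These are $a,a'$ outside probes and $i+1,i+2$ inside them.

For $a\ne a'$, however, it has at least three. Indeed,

$$
\kappa_a-\kappa_{a+1}=e_a+e_{a+1}-2e_{a+2},
$$

and these three indices are distinct because $K\ge3$. If $a'\notin\{a,a\pm1\}$, then $\kappa_a$ and $\kappa_{a'}$ have disjoint supports.

So $Y$ determines $a$ and $v\bmod3$. Before steps 1 to 5, the value $v$ lies in $\{0\}$, $\{0,1\}$, $\{0,1\}$, $\{1,2\}$ and $\{1,3\}$ respectively. Hence $v$ is determined, and then so is $L$.

On count vectors that do not decode in this way, let $\Phi_\omega$ play arm 1. Decoding uses only $N$. The loss totals enter only in steps 1 and 3, where $S_i$ decides between two arms other than $i$. Thus no $\Phi_{\omega,j}$ depends on $S_j$. ∎

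*Proof of Theorem 3.* By Lemma 2, Count-Hedge is count-based and weakly incentive-compatible. The mixture (1) makes it incentive-compatible at an additive cost of $1$. Residues take $O(K\log T)$ operations by binary long division, and trying all leaders takes $O(K^2)$.

Fix binary losses, and let $n=\lfloor T/B\rfloor$ be the number of complete blocks. In block $k$, step 2 of the probe of arm $i$ occurs at a uniformly random round of a fixed set $\mathcal T_k$. This set has $3M$ elements and is the same for all arms. Let $\bar\ell_k$ be the average loss vector over $\mathcal T_k$, let $x_k$ be the law of the leader given the past, and let $y_k\in\{0,1\}^K$ be the increase of $L$ during the block.

Let $y^*_{k,i}$ indicate that $S_i+\theta$ is even in step 1 and that step 2 observes loss $1$. The bit $\theta$ is independent of the time of the probe and of the state at its start. Given the earlier blocks, $y^*_{k,i}$ therefore has mean $\bar\ell_{k,i}/2$.

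Clearly $y_{k,i}\le y^*_{k,i}$. Within a block, $L_i$ does not change before its probe, and $\min L$ can only increase. So equality holds unless $L_i=\min L+H$ at the start of the block. In that case $x_{k,i}\le e^{-\eta H}=1/T$. It follows that

$$
\mathbb E\langle x_k,y_k\rangle\ge\tfrac12\mathbb E\langle x_k,\bar\ell_k\rangle-\frac KT,
\qquad
\mathbb E[y_{k,i}]\le\tfrac12\bar\ell_{k,i}.
$$

For every sequence $y_k\in[0,1]^K$, Hedge satisfies

$$
\sum_{k=1}^n\big(\langle x_k,y_k\rangle-y_{k,i}\big)\le\frac{\log K}{\eta}+\frac{\eta n}8
$$

(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

Each block has $9K$ rounds outside $\mathcal T_k$ and $9K$ rounds outside triples. Its regret against arm $i$ is thus at most $3M(\bar\ell_{k,a}-\bar\ell_{k,i})+18K$. Adding $B$ for the incomplete last block and using $n\le T/(3M)$, we obtain

$$
\mathrm{Reg}\le3M\Big(\frac{2\log K}\eta+\frac{\eta n}4+\frac{2Kn}T\Big)+18Kn+B+1
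=O\Big(KH^2+\frac{T\log T}H\Big).
$$

The choice of $H$ gives the claim. ∎

## 6 Two arms without incentive compatibility

It remains to show that the linear bound in Corollary 2 is caused by incentive compatibility.

**Theorem 4.** *For $K=2$, there is a count-based algorithm with $\mathrm{Reg}=O\big(T\sqrt{\log\log T/\log T}\big)$.*

### 6.1 Count-ETC

The algorithm repeatedly explores and then commits, at a time scale hidden from the adversary. The use of a random scale comes from selective prediction (Drucker, 2013; Qiao and Valiant, 2019).

Let $T$ be large, $q=\lceil\log T\rceil$ and $k=\lfloor\log_qT\rfloor-5$. The seed selects $j$ uniformly from $\{4,\dots,k+3\}$. Put

$$
w=q^j,\quad B=qw,\quad h=w/q,\quad m=q^2,\quad P=B-w-2m.
$$

Note that $B\le T/q$. Blocks have length $B$, and the first one starts at a uniformly random round of $[B]$. Before that, play arm 1. For each block, the seed holds $w$ fair coins and a uniform $\theta\in\{0,\dots,mh-1\}$.

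Let $c\in\{0,\dots,P-1\}$ be the number of plays of arm 1 so far in the current block, excluding the test stage, modulo $P$. Let

$$
d=\lfloor(S_1-S_2+\theta)/h\rfloor\bmod m,
$$

evaluated at the current loss totals. A block has five stages.

| Stage | Length | Play arm 1 exactly when |
|---|---|---|
| Store | $m$ | $c<d$ |
| Test | $w$ | the coin shows heads |
| Compare | $m$ | $c>d$ |
| Commit | $P-2m$ | $c\ge m$ |
| Reset | $2m$ | $c\ne m$ |

### 6.2 Analysis of Count-ETC

*Proof of Theorem 4.* After the store stage $c<m$, and after the compare stage $c<2m$. After the commit stage, either $c<m$ or $c\ge P-m$. Every block therefore ends with $c=m$. It follows that $c$ can be computed from $N_{t,1}$, $t$ and the seed, so the algorithm is count-based.

Fix binary losses, and condition on the scale and the first starting round. Consider a complete block that starts at round $t$. Let $Y$ be the value of $S_1-S_2$ at its start, and let $Z$ be the change of $S_1-S_2$ during its test. The pair $(Y,Z)$ is independent of the block's $\theta$.

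Call the block *bad* if a multiple of $h$ lies within distance $2m$ of $Y+\theta$ or of $Y+Z+\theta$, or if a multiple of $mh$ lies between these two numbers. This has probability at most

$$
\frac{2(4m+1)}h+\frac{w+1}{mh}=O(1/q).
$$

Suppose the block is not bad. Then $d$ has a constant value $d_0$ during the store stage and a constant value $d_1$ during the compare stage, and

$$
d_1-d_0=\lfloor(Y+Z+\theta)/h\rfloor-\lfloor(Y+\theta)/h\rfloor .
$$

The store stage sets $c=d_0$, so the algorithm commits to arm 1 exactly when $d_0>d_1$. Thus it commits to arm 1 only if $Z<0$, and to arm 2 only if $Z>-h$.

Put $g_s=\ell_{s,1}-\ell_{s,2}$ for $s\in[T]$ and $g_s=0$ otherwise. Let $g^{(j)}_t$ be the average of $g$ over the $q^j$ rounds starting at $t$. In a block that is not bad, the average loss of the committed arm exceeds that of the better arm by at most

$$
|g^{(j+1)}_t-2Z/w|+2/q.
$$

The mean of $Z$ is half the sum of $g$ over the test, and its variance is at most $w$. The test starts at round $t+m$, so

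$$
\mathbb E\big|2Z/w-g^{(j)}_t\big|\le2/\sqrt w+2m/w=O(1/q).
$$

The commit stage fills all but an $O(1/q)$ fraction of the block. The expected regret of the block is therefore at most $B\,|g^{(j+1)}_t-g^{(j)}_t|+O(B/q)$.

Given $j$, each round starts a block with probability $1/B$. At most $2B\le2T/q$ rounds lie outside complete blocks. Hence the regret is at most

$$
O\Big(\frac Tq\Big)+\frac1k\sum_{j=4}^{k+3}\sum_{t=1}^T\big|g^{(j+1)}_t-g^{(j)}_t\big|
=O\Big(\frac Tq+\frac T{\sqrt k}\Big),
$$

by the Cauchy–Schwarz inequality and Lemma 4. Finally, $k=\Theta(\log T/\log\log T)$. ∎

## 7 Discussion

LB-Prod needs no importance-weighted estimator, but its dependence on the order of observations cannot be removed by a better formula. For two arms, any monotone rule on weighted loss sums needs weights that span a factor of $\Omega(\sqrt T)$ to reach regret $O(\sqrt T)$. Without a restriction on complexity, count-based algorithms can have sublinear regret in every case except that of two arms under incentive compatibility.

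Our two algorithms are meant to mark the limits of the lower bounds, and both rely on the adversary being oblivious. We have not determined their optimal rates. For fixed $K\ge3$, the best count-based regret lies between $\Omega(\sqrt T)$ and $\tilde O(T^{2/3})$. For $K=2$ without incentive compatibility, we do not know whether $T^{1-\alpha}$ is attainable for any $\alpha>0$. We have also made no attempt to optimize the dependence on $K$ in Theorem 1.

## A Technical lemmas

Both lemmas are versions of known facts. The first follows Vitushkin's counting argument (see Yomdin and Comte, 2004). The second is a special case of the square function inequality of Jones, Ostrovskii and Rosenblatt (1996).

**Lemma 3.** *Divide an axis-parallel cube in $\mathbb R^D$ into $m^D$ closed cubic cells. If $b(E)\le b$, then at most $8^Db\,m^{D-1}$ cells meet both $E$ and its complement.*

*Proof.* Call a closed face of the grid *mixed* if it meets both sets. Call it *minimal* if it is mixed and none of its proper faces is. Every mixed cell has a minimal face, possibly the cell itself, of some dimension $r\ge1$. We count the minimal $r$-faces in one $r$-dimensional affine subspace $F$ of the grid.

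If $r=1$, the line $F$ splits into at most $b$ intervals, each inside or outside $E$. Every mixed edge contains a point where two of these intervals meet, and each such point lies in at most two edges. So there are at most $2b$ mixed edges.

If $r\ge2$, the facets of a minimal face are unmixed, and their intersection graph is connected. The relative boundary of the face therefore lies entirely in $E$ or entirely outside it. Some component of the other set, taken within $F$, then lies in the relative interior of the face. Distinct faces give distinct components, so there are at most $b$ of them.

The grid has at most $2^D(2m)^{D-1}$ affine subspaces of positive dimension, and each face belongs to at most $2^D$ cells. The total is at most $2^D(2m)^{D-1}\cdot2b\cdot2^D=8^Db\,m^{D-1}$. ∎

**Lemma 4.** *Let $q\ge2$ be an integer, let $g\in\ell^2(\mathbb Z)$, and put $g^{(j)}_t=q^{-j}\sum_{r=0}^{q^j-1}g_{t+r}$. Then*

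$$
\sum_{j\ge0}\|g^{(j+1)}-g^{(j)}\|_2^2\le C\|g\|_2^2
$$

*for an absolute constant $C$.*

*Proof.* The map $g\mapsto g^{(j)}$ has Fourier multiplier $\phi_j(\xi)=q^{-j}\sum_{r<q^j}e^{\mathrm ir\xi}$. For $0<|\xi|\le\pi$,

$$
|1-\phi_j(\xi)|\le \frac{q^j|\xi|}2,\qquad |\phi_j(\xi)|\le\min\Big\{1,\frac{\pi}{q^j|\xi|}\Big\}.
$$

Hence

$$
|\phi_{j+1}(\xi)-\phi_j(\xi)|\le\min\Big\{2,\ q^{j+1}|\xi|,\ \frac{2\pi}{q^j|\xi|}\Big\}.
$$

Sum the squares over $j$. The indices with $q^{j+1}|\xi|\le1$ contribute at most $4/3$. Those with $q^j|\xi|\ge1$ contribute at most $16\pi^2/3$. At most one index remains, and it contributes at most $4$. Parseval's identity completes the proof. ∎
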